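\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Tc}{T_\delta^{\mathrm{conv}}}

\title{Universality and Limit Laws of Power Iteration for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the time that randomly initialized power iteration needs to find the spike in order-$k$ tensor PCA, and we show that it does not depend on the law of the noise. For Gaussian noise, Wu and Zhou (2024) gave upper and lower bounds on this time. They left non-Gaussian noise and multiple spikes open. We allow any unit spike and any independent standardized noise entries with a bounded moment of order greater than $2k/(k-1)$. On a range of signal strengths that contains theirs, the convergence time is within $o(1)$ in total variation of a hitting time of a scalar Markov chain. This locates it up to an additive $O_\P(1)$ for strong signals and gives an exponential limit law for weak signals. For several orthogonal spikes we also identify which one is found. The proof couples power iteration, for polynomially many steps, with an iteration driven by fresh Gaussian noise. The moment threshold for this coupling cannot be lowered.
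\end{abstract}

\section{Introduction}

Extracting a low-rank component from a noisy multi-way array is a basic task in statistics and machine learning. Its standard model is tensor PCA, introduced by Richard and Montanari \cite{RM}. For a fixed order $k\ge3$, one observes
\begin{equation}\label{eq:model}
\mathbf T=\lambda_n v^{\otimes k}+W\in(\R^n)^{\otimes k},
\end{equation}
where $v$ is an unknown unit vector, $\lambda_n>0$, and $W$ has independent entries of mean zero and variance one. Polynomial-time recovery is possible for $\lambda_n$ of order roughly $n^{k/4}$. This is achieved by spectral and sum-of-squares methods \cite{RM,HSS}, by counting self-avoiding walks when the noise is heavy-tailed \cite{DHS}, and by averaged annealed Markov chains \cite{DS}.

Power iteration is simpler than all of these, and it needs a stronger signal. Its behavior is governed by
\[
\gamma_n:=n^{-(k-1)/2}\lambda_n .
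\]
Richard and Montanari predicted a transition at $\gamma_n\asymp1$. Huang, Huang, Yang and Cheng \cite{HHYC} confirmed this up to factors $n^{\pm\epsilon}$, for a bounded number of steps. The closest work to ours is that of Wu and Zhou \cite[Theorem 2.1]{WZ}. They assume that $W$ is Gaussian and that $(\log n)^{-(k-2)/2}\ll\gamma_n\le n^{o(1)}$. For each fixed $\eta>0$, they prove that with high probability the convergence time $\Tc$ satisfies
\begin{equation}\label{eq:WZ}
\max\Big\{e^{\frac{1-\eta}2(C_k/\gamma_n)^{2/(k-2)}},\,(1-\eta)t_n\Big\}\le \Tc\le e^{\frac{1+\eta}2\gamma_n^{-2/(k-2)}}+(1+\eta)t_n .
\end{equation}
Here $C_k=(k-2)^{k-2}/(k-1)^{k-1}$ and $t_n=\log_{k-1}\big(\log_{k-1}n/\max\{\log_{k-1}\gamma_n,1\}\big)$. Their proof uses Gaussian conditioning to compare the iteration with a scalar chain, which they call the polynomial recurrence process. They pose the extensions to sub-Gaussian noise and to higher rank as open directions.

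Removing the Gaussian assumption is difficult because the same tensor is reused at every step, and each step can amplify a perturbation. Universality theorems for message passing and related matrix iterations mostly concern a bounded or slowly growing number of steps \cite{BLM,CL,Han}. Jones and Pesenti \cite{JP} reach $n^{\Omega(1)}$ steps for a debiased matrix power iteration, whose $t$-th iterate has degree $t$ in the matrix. For tensor power iteration the degree grows like $(k-1)^t$.

\subsection{Our contribution}

\paragraph{Universality.}
We replace Gaussianity by a bound on a moment of order $p>2k/(k-1)$. Four moments therefore suffice for every $k$. The entries may be discrete, skewed and differently distributed. The spike is arbitrary and may even be a coordinate vector. In particular, this settles the sub-Gaussian question of \cite{WZ}.

\paragraph{The law of the convergence time.}
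We replace the bounds \eqref{eq:WZ} by an approximation in total variation, and we derive limit laws from it (Theorem \ref{thm:main}). This strengthens \eqref{eq:WZ} for Gaussian noise as well. The range of $\gamma_n$ is also larger. With four moments it covers convergence times up to $n^{1/2-\epsilon}$, whereas both sides of \eqref{eq:WZ} are $n^{o(1)}$.

\paragraph{Multiple spikes.}
For a fixed number of orthogonal spikes of comparable strength, we obtain the joint law of the convergence time and of the spike that is found (Theorem \ref{thm:multi}).

\paragraph{A substitute for Gaussian conditioning.}
Our main tool, Theorem \ref{thm:coupling}, says that a fixed noise tensor acts along the trajectory like a new Gaussian vector at each step. To prove it, we add a perturbation too small to affect the trajectory. The likelihood of a trajectory then factorizes over the slices of $W$. We estimate each factor by a local limit theorem in growing dimension and at a stretched-exponentially small scale.

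Several ingredients have precedents. The factorization of an averaged likelihood over rows was used for asymmetric spin glass diffusions by Ben Arous and Guionnet \cite{BG}, and for their universality by Dembo, Lubetzky and Zeitouni \cite{DLZ}. In those works the driving noise and the time horizon are of order one. Fourier-analytic local limit theorems for sums with random coefficients appear in number partitioning and discrepancy \cite{BCP,HR,FS}. The scalar chain is that of \cite{WZ}. Our treatment of its escape time follows standard arguments from small-noise large deviations and metastability \cite{Kifer,KL,CGOV}.

\paragraph{Future directions.}
Our coupling stops short of $\sqrt n$ steps, so signals that need more steps are not treated here. It also uses the independence of the slices of $W$, which fails for symmetric noise.

\subsection{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:proof} derives them from the coupling theorem and three lemmas, all of which are proved in the appendices.

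\subsection{Notation}
We write $d=k-1$, $N=n^d$ and $L=\log n$. The Euclidean norm is $|\cdot|$, and $y(i)$ is the $i$-th coordinate of $y$. For an order-$k$ tensor $A$ and $X\in(\R^n)^{\otimes d}$, the vector $A[X]$ has coordinates $\sum_{J\in[n]^d}A_{iJ}X(J)$. We denote by $\TV$ the total variation distance between laws. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. Throughout, $n$ is sufficiently large, and ``with high probability'' means with probability $1-o(1)$.

\section{Main results}\label{sec:main}

\subsection{Tensor power iteration}
Let $y_0\sim\normal(0,I_n)$ be independent of $\mathbf T$, and define
\begin{equation}\label{eq:PI}
x_t=y_t/|y_t|,\qquad y_{t+1}=\mathbf T[x_t^{\otimes d}].
\end{equation}
Thus $x_0$ is uniform on the sphere. By convention, normalizing the zero vector gives a fixed unit vector. For fixed $\delta\in(0,1)$, put
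\[
\Tc=\min\{t\ge1:|\langle x_t,v\rangle|\ge1-\delta\}.
\]
We assume that the entries of $W$ are independent and that, for fixed $p$ and $M$,
\begin{equation}\label{eq:moments}
\E W_{iJ}=0,\qquad \E W_{iJ}^2=1,\qquad \E|W_{iJ}|^p\le M,\qquad p>\frac{2k}{k-1}.
\end{equation}
Their laws may depend on $i$, $J$ and $n$. Set
\[
a_*=\min\Big\{\frac12,\ k-1-\frac{2k}p\Big\}>0 .
\]
Note that $a_*=1/2$ whenever $p\ge4$.

\subsection{Convergence analysis}
Let $Z_0,Z_1,\dots$ be i.i.d.\ standard Gaussian variables. Up to a change of variables, the polynomial recurrence process of \cite{WZ} with parameter $\gamma$ is
\begin{equation}\label{eq:Y}
Y_0=Z_0,\qquad Y_{t+1}=\gamma Y_t^{d}+Z_{t+1}.
\end{equation}
We attach to it the quantities
\begin{gather*}
\tau_n(\gamma)=\min\{t:|Y_t|\ge\sqrt n\},\qquad G_\gamma=\lim_{t\to\infty}d^{-t}\log|Y_t|,\\
\nu(\gamma)=\min\{t:|Y_t|\ge2\gamma^{-1/(k-2)}\},\qquad m(\gamma)=\E\,\nu(\gamma).
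\end{gather*}
By Lemma \ref{lem:growth}, $G_\gamma$ exists and lies in $(0,\infty)$ almost surely. Finally, let
\[
\mathcal I_k=\inf\Big\{\frac12\sum_{t=1}^{l}(u_t-u_{t-1}^d)^2:\ l\ge1,\ u_0=0,\ u_l=1,\ u_t\in[0,1]\Big\}.
\]

\begin{thm}\label{thm:main}
Let $v$ be any unit vector. Assume \eqref{eq:moments} and
\begin{equation}\label{eq:range}
\gamma_n\le n^{o(1)},\qquad \limsup_{n\to\infty}\frac{\mathcal I_k\,\gamma_n^{-2/(k-2)}}{\log n}<a_* .
\end{equation}
Then, for every fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:TV}
\TV\big(\Tc,\tau_n(\gamma_n)\big)\to0 .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] If $\liminf\gamma_n>0$, then $\displaystyle \Tc=\log_{k-1}\frac{\log n}{\log(2+\gamma_n)}+O_\P(1)$.
\item[(b)] If $\gamma_n=\gamma$ is fixed, then $\displaystyle\TV\Big(\Tc,\Big\lceil\log_{k-1}\frac{\log n}{2G_\gamma}\Big\rceil\Big)\to0$.
\item[(c)] If $\gamma_n\to0$, then $\log m(\gamma_n)=(\mathcal I_k+o(1))\gamma_n^{-2/(k-2)}$ and
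\[
\frac{\Tc-\log_{k-1}\log n}{m(\gamma_n)}\ \Longrightarrow\ \mathrm{Exp}(1).
\]
\end{enumerate}
\end{thm}

\begin{rem}
The hypotheses of \cite{WZ} correspond to Gaussian noise and a limit of zero in \eqref{eq:range}. Lemma \ref{lem:escape} shows that $\frac12C_k^{2/(k-2)}<\mathcal I_k<\frac12$. Hence (a) and (c) imply \eqref{eq:WZ} for every noise satisfying \eqref{eq:moments}.
\end{rem}

\subsection{Multiple spikes}
Fix $r\ge1$ and orthonormal vectors $v_1,\dots,v_r$. Run \eqref{eq:PI} on
\begin{equation}\label{eq:multi}
\mathbf T=S+W,\qquad S=n^{d/2}\sum_{j=1}^r\gamma_{n,j}\,v_j^{\otimes k}.
\end{equation}
Now let $\Tc$ be the first $t\ge1$ with $\max_j|\langle x_t,v_j\rangle|\ge1-\delta$, and let $j^{\rm conv}$ be the maximizing index at that time. Take independent processes $Y^{(1)},\dots,Y^{(r)}$ as in \eqref{eq:Y}, with parameters $\gamma_{n,1},\dots,\gamma_{n,r}$. Put
\[
\tau=\min\{t:\max_j|Y_t^{(j)}|\ge\sqrt n\},\qquad j_*=\arg\max_j|Y^{(j)}_\tau| .
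\]

\begin{thm}\label{thm:multi}
Assume \eqref{eq:moments}. Suppose that $\gamma_n:=\max_j\gamma_{n,j}$ satisfies \eqref{eq:range} and that $\min_j\gamma_{n,j}\ge c\gamma_n$. Then
\begin{equation}\label{eq:TVmulti}
\TV\big((\Tc,j^{\rm conv}),(\tau,j_*)\big)\to0 .
\end{equation}
If $\gamma_n\to0$ and $\bar m_n:=\big(\sum_j1/m(\gamma_{n,j})\big)^{-1}$, then
\[
\frac{\Tc-\log_{k-1}\log n}{\bar m_n}\Longrightarrow\mathrm{Exp}(1),\qquad \P(j^{\rm conv}=j)=\frac{\bar m_n}{m(\gamma_{n,j})}+o(1).
\]
\end{thm}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:multi}}\label{sec:proof}

We work in the model \eqref{eq:multi}, which contains \eqref{eq:model}. Let $V=\mathrm{span}(v_1,\dots,v_r)$, and let $\Pi$ and $\Pi^\perp$ be the projections onto $V$ and $V^\perp$. We first replace $W$ by fresh Gaussian noise and then reduce to the processes $Y^{(j)}$. The coupling may end one step before convergence, so that step is treated separately.

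\subsection{Reduction to the polynomial recurrence process}

\subsubsection*{The coupling theorem}
Let $g_0,g_1,\dots$ be i.i.d.\ $\normal(0,I_n)$. The \emph{resampled iteration} is
\[
y_0^*=g_0,\qquad x_t^*=y_t^*/|y_t^*|,\qquad b_{t+1}=S[(x_t^*)^{\otimes d}],\qquad y_{t+1}^*=b_{t+1}+g_{t+1}.
\]

\begin{thm}\label{thm:coupling}
Assume \eqref{eq:moments} and fix $a\in(0,a_*)$. There are $\eta\in(0,1/2)$ and $c>0$ with the following property. Let $S$ be any deterministic tensor such that $\|S\|_F\le n^k$ and all vectors $S[x^{\otimes d}]$ lie in a subspace $V$ of fixed dimension $r$. Put
\[
H=\lfloor n^a\rfloor,\qquad B=n^{1/2+\eta},\qquad \theta=\min\Big\{t:\sum_{s=1}^t|b_s|^2>B\Big\}.
\]
Then power iteration on $S+W$ can be coupled with the resampled iteration so that, with probability at least $1-n^{-c}$,
\[
|y_t-y_t^*|\le e^{-H}\qquad\text{for all }t\le\min(\theta,H).
\]
\end{thm}
The proof is in Appendix \ref{app:coupling}.

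\begin{rem}
The threshold $2k/(k-1)$ cannot be lowered in Theorem \ref{thm:coupling}. Take $S=0$ and i.i.d.\ symmetric entries of variance one with $\P(|W_{iJ}|>u)\asymp u^{-q}$ as $u\to\infty$, where $2<q<2k/(k-1)$. With high probability, at least $cN$ entries of $x_0^{\otimes d}$ have modulus at least $cN^{-1/2}$. L\'evy's inequality then gives
\[
\P(|y_1(i)|>2L\mid x_0)\ge\tfrac12\P\big(\max_J|W_{iJ}\,x_0^{\otimes d}(J)|>2L\mid x_0\big)\ge cN^{1-q/2}L^{-q}\gg1/n .
\]
The coordinates of $y_1$ are independent given $x_0$. So with high probability $\|y_1\|_\infty>2L$, whereas $\|y_1^*\|_\infty\le L$.
\end{rem}

\subsubsection*{Estimates for the scalar process}
The next two lemmas are proved in Appendices \ref{app:growth} and \ref{app:escape}.

\begin{lem}\label{lem:growth}
Let $Y$ have parameter $\gamma=\gamma_n$, where $cL^{-(k-2)/2}\le\gamma\le n^{o(1)}$.
\begin{enumerate}
\item[(i)] For every fixed $K>1$, $\ \sup_{A\ge\sqrt n}\P\big(|Y_t|\in[A/K,KA]\text{ for some }t\big)\to0$.
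\item[(ii)] We have $\tau_n(\gamma)=\nu(\gamma)+\log_d\big(L/\log(2+\gamma)\big)+O_\P(1)$. If $\liminf\gamma>0$, then $\nu(\gamma)=O_\P(1)$.
\item[(iii)] For fixed $\gamma$, almost surely $G_\gamma$ exists, lies in $(0,\infty)$, and satisfies
\[
\log(\gamma^{1/(k-2)}|Y_t|)-d^tG_\gamma\to0 .
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:escape}
As $\gamma\to0$, we have $\gamma^{2/(k-2)}\log m(\gamma)\to\mathcal I_k$ and $\nu(\gamma)/m(\gamma)\Rightarrow\mathrm{Exp}(1)$. Moreover, $\frac12C_k^{2/(k-2)}<\mathcal I_k<\frac12$.
\end{lem}

From now on, fix $a<a_*$ larger than the upper limit in \eqref{eq:range}, and let $H,B,\theta$ be as in Theorem \ref{thm:coupling}. By the two lemmas and Markov's inequality, $\tau\le H$ with high probability.

\subsubsection*{Recurrence equation for the alignment}
Write $\mathbf Y_t=(Y_t^{(j)})_{j\le r}$ and $w_t=(\langle y_t^*,v_j\rangle)_{j\le r}$. Put $\chi_t=|\Pi^\perp g_t|^2$ and $D(w)=(\gamma_{n,j}w(j)^d)_{j\le r}$. Then
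\begin{equation}\label{eq:w}
w_{t+1}=\beta_tD(w_t)+\mathbf Z'_{t+1},\qquad \mathbf Y_{t+1}=D(\mathbf Y_t)+\mathbf Z_{t+1},\qquad \beta_t=\Big(\frac n{|w_t|^2+\chi_t}\Big)^{d/2}.
\end{equation}
Each noise sequence is i.i.d.\ $\normal(0,I_r)$, we have $w_0=\mathbf Z_0'$, and $(\mathbf Z'_t)$ is independent of $(\chi_t)$. Since the spikes have comparable strengths, $|D(w)|\asymp\gamma_n|w|^d$.

\begin{prop}\label{prop:reduction}
The resampled iteration can be coupled with $\mathbf Y$ so that the following hold with high probability.
\begin{enumerate}
\item[(i)] $\max_{t<\tau}|\Pi x_t^*|=o(1)$ and $|\langle x^*_\tau,v_{j_*}\rangle|=1-o(1)$.
\item[(ii)] If $\theta<\tau$, then $\tau=\theta+1$, $|b_\theta|=o(\sqrt n)$ and $|y_\tau^*|\ge n^{1/2+\eta/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\ell=n^{(1/2-a)/(4d)}$, so that $\ell^2\le\sqrt n$ and $H\gamma_n^2\ell^{2d}\le\sqrt n$. Condition on $(\chi_t)$. We may assume $|\chi_t-n|\le L\sqrt n$ for $t\le H$. Then $|\beta_t-1|\le CL/\sqrt n$ whenever $|w_t|\le\ell$.

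Stop each chain in \eqref{eq:w} when its norm first exceeds $\ell$, or at time $H$. By the chain rule, the relative entropy between the two stopped laws is at most
\[
CH\gamma_n^2\ell^{2d}L^2/n=o(1).
\]
We can therefore couple them so that, with high probability, $w_t=\mathbf Y_t$ for all $t\le s:=\min\{t:|\mathbf Y_t|>\ell\}$. Here we used $s\le\tau\le H$. We may also assume that both noise sequences have norm at most $L$ up to time $H$. For $s\le t<\tau$ this gives
\[
|\mathbf Y_{t+1}|\ge c\gamma_n|\mathbf Y_t|^d-L\ge|\mathbf Y_t|^{3/2},
\]
so $\tau-s\le C$.

By Lemma \ref{lem:growth}(i) with $A=\sqrt n$, with high probability
\begin{equation}\label{eq:jump}
\max_{t<\tau}|\mathbf Y_t|=o(\sqrt n),\qquad |\mathbf Y_\tau|/\sqrt n\to\infty .
\end{equation}
For each pair $i\ne j$, apply the same lemma to $Y^{(i)}$, taking for $A$ the first value of $|Y^{(j)}|$ that is at least $\sqrt n$. This level is independent of $Y^{(i)}$. It follows that $|Y^{(i)}_\tau|=o(|Y_\tau^{(j_*)}|)$ for $i\ne j_*$.

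We claim that $|w_t-\mathbf Y_t|=o(|\mathbf Y_t|)$ for $s\le t\le\tau$. Suppose this holds at some $t<\tau$. Then $\beta_t=1+o(1)$ by \eqref{eq:jump}, and both $|D(w_t)-D(\mathbf Y_t)|$ and $L$ are $o(|D(\mathbf Y_t)|)$. So it holds at $t+1$. There are boundedly many steps, so the claim follows. Since $|y_t^*|^2=|w_t|^2+\chi_t$, we obtain (i).

For (ii), note that $\sum_{t\le s}|b_t|^2\le CH\gamma_n^2\ell^{2d}\le B/2$, so $\theta>s$. For $s<t\le\tau$ we have $|b_t|=(1+o(1))|\mathbf Y_t|$. There are boundedly many such $t$, and $|\mathbf Y_t|$ increases along them. Hence $\theta<\tau$ implies $|b_\theta|=o(\sqrt n)$ and $|\mathbf Y_\theta|\ge c\sqrt B$. The latter gives
\[
|\mathbf Y_{\theta+1}|\ge c\gamma_nB^{d/2}\ge2n^{1/2+\eta/2}.
\]
Thus $\tau=\theta+1$ and $|y_\tau^*|\ge|w_\tau|\ge n^{1/2+\eta/2}$.
\end{proof}

\subsection{Convergence of tensor power iteration}
Glue the couplings of Theorem \ref{thm:coupling} and Proposition \ref{prop:reduction} along the resampled iteration. With high probability, their conclusions hold together with
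\[
\|\mathbf T\|_F\le2n^k,\qquad \|g_t\|_\infty\le L\ \text{ and }\ |y_t^*|\ge\sqrt n/2\quad(t\le H).
\]
If $\tau\le\theta$, then $\max_{t\le\tau}|x_t-x_t^*|=o(1)$.

Otherwise $\tau=\theta+1$, and only the last step needs an argument. In this case $x_\theta^*=(b_\theta+g_\theta)/|y^*_\theta|$ belongs to
\begin{equation}\label{eq:K}
\mathcal K=\{u+u':\ u\in V,\ |u|\le1,\ \|u'\|_\infty\le2L/\sqrt n\}.
\end{equation}
By Lemma \ref{lem:cube}, with high probability $|W[x^{\otimes d}]|\le\sqrt nL^{d+1}$ for all $x\in\mathcal K$. Therefore
\[
|y_\tau-y_\tau^*|\le d\|\mathbf T\|_F|x_\theta-x_\theta^*|+|W[(x_\theta^*)^{\otimes d}]|+|g_\tau|\le3\sqrt nL^{d+1}=o(|y_\tau^*|).
\]
So $\max_{t\le\tau}|x_t-x_t^*|=o(1)$ in both cases. By Proposition \ref{prop:reduction}(i), $(\Tc,j^{\rm conv})=(\tau,j_*)$ with high probability. This proves \eqref{eq:TVmulti} and \eqref{eq:TV}.

Theorem \ref{thm:main}(a) now follows from Lemma \ref{lem:growth}(ii). Part (c) follows from Lemmas \ref{lem:growth}(ii) and \ref{lem:escape}, because $m(\gamma_n)\to\infty$. For fixed $\gamma$, Lemma \ref{lem:growth}(iii) and \eqref{eq:jump} give $d^{\tau-1}G_\gamma<L/2<d^\tau G_\gamma$ with high probability. This proves (b).

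Finally, let $\gamma_n\to0$ in Theorem \ref{thm:multi}. Subtract $\log_dL$ from the hitting time of $Y^{(j)}$ and divide by $m(\gamma_{n,j})$. The resulting $r$ variables are independent, and each converges to $\mathrm{Exp}(1)$. Pass to subsequences along which the ratios $\bar m_n/m(\gamma_{n,j})$ converge. The remaining claims are then the formulas for the minimum and the minimizer of independent exponential variables. \qed

\begin{thebibliography}{99}\small
\bibitem{BLM} M.~Bayati, M.~Lelarge and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 2015.
\bibitem{BG} G.~Ben Arous and A.~Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields}, 1995.
\bibitem{BCP} C.~Borgs, J.~Chayes and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms}, 2001.
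\bibitem{CGOV} M.~Cassandro, A.~Galves, E.~Olivieri and M.~E.~Vares. Metastable behavior of stochastic dynamics: a pathwise approach. \emph{J. Stat. Phys.}, 1984.
\bibitem{CL} W.-K.~Chen and W.-K.~Lam. Universality of approximate message passing algorithms. \emph{Electron. J. Probab.}, 2021.
\bibitem{DS} A.~Das and T.~Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705, 2026.
\bibitem{DLZ} A.~Dembo, E.~Lubetzky and O.~Zeitouni. Universality for Langevin-like spin glass dynamics. \emph{Ann. Appl. Probab.}, 2021.
\bibitem{DHS} J.~Ding, S.~B.~Hopkins and D.~Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \emph{NeurIPS}, 2020.
\bibitem{FS} C.~Franks and M.~Saks. On the discrepancy of random matrices with many columns. arXiv:1807.04318, 2018.
\bibitem{Han} Q.~Han. Entrywise dynamics and universality of general first order methods. \emph{Ann. Statist.}, 2025.
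\bibitem{HR} R.~Hoberg and T.~Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. arXiv:1806.04484, 2018.
\bibitem{HSS} S.~B.~Hopkins, J.~Shi and D.~Steurer. Tensor principal component analysis via sum-of-square proofs. \emph{COLT}, 2015.
\bibitem{HHYC} J.~Huang, D.~Z.~Huang, Q.~Yang and G.~Cheng. Power iteration for tensor PCA. \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{JP} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
\bibitem{Kifer} Y.~Kifer. A discrete-time version of the Wentzell--Freidlin theory. \emph{Ann. Probab.}, 1990.
\bibitem{KL} F.~Klebaner and R.~Liptser. Large deviations for past-dependent recursions. \emph{Problems Inform. Transmission}, 1996.
\bibitem{RM} E.~Richard and A.~Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem{WZ} Y.~Wu and K.~Zhou. Sharp analysis of power iteration for tensor PCA. \emph{J. Mach. Learn. Res.}, 2024. arXiv:2401.01047.
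\end{thebibliography}

\appendix

\section{A technical lemma}

\begin{lem}\label{lem:cube}
For $\mathcal K$ as in \eqref{eq:K}, $\ \E\sup_{x\in\mathcal K}|W[x^{\otimes d}]|\le C\sqrt n\,L^{d+1/2}$.
\end{lem}

\begin{proof}
Consider product tensors $X=u_1\otimes\dots\otimes u_d$ in which each slot either holds a prescribed $v_j$ or ranges over $\{\pm n^{-1/2}\}^n$. By multilinearity and convexity, it suffices to prove $\E\max_X|W[X]|\le C\sqrt{nL}$ for each of the $(r+1)^d$ slot patterns. A pattern contains at most $2^{dn}$ tensors. They share the moduli $\alpha_J=|X(J)|$, and $\sum_J\alpha_J^2=1$.

At the cost of a factor $2$, multiply the entries of $W$ by independent random signs. Then split the entries according to whether $|W_{iJ}|\alpha_J>1$.

The large entries contribute at most $\sum_J|W_{iJ}|\alpha_J\one\{|W_{iJ}|\alpha_J>1\}$ to coordinate $i$, for every $X$. This sum has mean and variance at most $1$. So they contribute at most $\sqrt{2n}$ in expected norm.

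For the small entries, put $s_i^2=\sum_JW_{iJ}^2\alpha_J^2\one\{|W_{iJ}|\alpha_J\le1\}$. Then $\E e^{s_i^2}\le\prod_J(1+(e-1)\alpha_J^2)\le e^{e-1}$, so $\E\max_is_i\le C\sqrt L$. Given $W$, the inner product of their contribution with a fixed unit vector is sub-Gaussian with variance proxy $\max_is_i^2$. Maximizing over $X$ and over a $1/2$-net of the sphere with at most $5^n$ points gives the bound $C\sqrt n\,\E\max_is_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:coupling}}\label{app:coupling}

We may assume $p<4$. Indeed, if $p\ge4$, we can replace it by a number slightly below $4$ and keep $a<k-1-2k/p$. Set
\[
\eta=2/p-1/2,\qquad B=n^{2/p},\qquad \sigma=e^{-HL^2}.
\]
Let $\varphi$ and $\varphi_\sigma$ be the densities of $\normal(0,I_H)$ and $\normal(0,\sigma^2I_H)$.

\subsection{Smoothing and the likelihood ratio}
Given $z_0,\dots,z_H\in\R^n$, define a trajectory whose drift is switched off when it would exceed the budget $B$. Put $\bar b_0=0$ and
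\[
\bar y_t=\bar b_t+z_t,\qquad X_{t+1}=\Big(\frac{\bar y_t}{|\bar y_t|}\Big)^{\otimes d},\qquad \bar b_t=S[X_t]\,\one\Big\{\sum_{s=1}^t|S[X_s]|^2\le B\Big\}\quad(t\ge1).
\]
Then $X_t$ and $\bar b_t$ are functions of $z_0,\dots,z_{t-1}$. Also $\bar b_t\in V$ and $\sum_t|\bar b_t|^2\le B$.

We compare two laws of $(z_0,\dots,z_H)$. Under $Q$, the $z_t$ are i.i.d.\ $\normal(0,I_n)$. Under $P$,
\[
z_0=y_0,\qquad z_t=W[X_t]+\sigma\xi_t,
\]
where the $\xi_t$ are i.i.d.\ $\normal(0,I_n)$ and independent of $(W,y_0)$. We will prove
\begin{equation}\label{eq:PQ}
\TV(P,Q)\le n^{-c}.
\end{equation}

Define vectors in $\R^H$ by $z^{(i)}=(z_t(i))_{t=1}^H$ and $a_J=(X_t(J))_{t=1}^H$. Given $W$ and $z_0$, multiplying the Gaussian transition densities shows that $(z_1,\dots,z_H)$ has density $\prod_i\varphi_\sigma(z^{(i)}-\sum_JW_{iJ}a_J)$. In this formula $a_J$ is a function of the point at which the density is evaluated, and not of $W$. The slices of $W$ are independent, so
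\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{dP}{dQ}=\prod_{i=1}^n\frac{\E_W\,\varphi_\sigma\big(z^{(i)}-\sum_JW_{iJ}a_J\big)}{\varphi(z^{(i)})}.
\end{equation}

\subsection{A local limit theorem}
In this subsection we fix $i$ and drop it from the notation. Let $\kappa_J=\E W_J^3$ if $p>3$, and let $\kappa_J=0$ otherwise.

Let $W_J'$ be an independent copy of $W_J$. Since $\E(W_J-W_J')^2=2$, H\"older's inequality and \eqref{eq:moments} give $\P(|W_J-W_J'|\ge1)\ge c$. So for a large constant $K$, the event $\{|W_J|,|W_J'|\le K,\ |W_J-W_J'|\ge1\}$ has probability at least $c$. Define
\[
\psi_J(w)=\tfrac12e^{-4}\,\E\big[\big(1-\cos(w(W_J-W_J'))\big)\one\{|W_J|,|W_J'|\le K\}\big].
\]
For $Z\sim\normal(0,1)$, we then have
\begin{equation}\label{eq:psi}
0\le\psi_J(w)\le C\min(w^2,1),\qquad \E\,\psi_J(sZ)\ge c\min(s^2,1).
\end{equation}

\begin{lem}\label{lem:LLT}
Let $z,a_J\in\R^H$ and $\rho_J>0$ be deterministic, for $J\in[n]^d$. Put
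\[
\Gamma=\sum_Ja_Ja_J^{\mathsf T}-I_H,\qquad h_J=z\cdot a_J,\qquad \Delta=\sum_J\rho_J^p .
\]
Assume that $\operatorname{tr}\Gamma=0$, $n\|\Gamma\|_F^2\le1$, $n\Delta\le1$, $|z|^2\le\sqrt n$ and $\max(|h_J|,L|a_J|)\le\rho_J$. Assume also that
\begin{equation}\label{eq:HF}
\int_{|\omega|>n^{1/4}}\exp\Big(-\frac{\sigma^2|\omega|^2}2-\sum_J\psi_J(\omega\cdot a_J)\Big)d\omega\le n^{-2}.
\end{equation}
Then, with $\bar\Psi=\frac12z\cdot\Gamma z+\frac16\sum_J\kappa_J(h_J^3-3h_J|a_J|^2)$,
\[
\log\frac{\E\,\varphi_\sigma(z-\sum_JW_Ja_J)}{\varphi(z)}\ge\bar\Psi-C\big(|\Gamma z|^2+\|\Gamma\|_F^2+\Delta+n^{-2}\big).
\]
\end{lem}

\begin{proof}
The hypotheses give $\rho_J\le n^{-1/p}$ and $\sum_J\rho_J^4\le\Delta$. The matrix with columns $a_J$ has operator norm at most $\sqrt2$. For complex vectors, the dot denotes the bilinear product.

\emph{Truncation and inversion.} We only need a lower bound, so we restrict the expectation to the event that $|W_J|\le1/\rho_J$ for all $J$. Put
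\[
M_J(u)=\E\big[e^{uW_J}\one\{|W_J|\le1/\rho_J\}\big],\qquad \zeta=z+\ii\omega,\qquad w_J=\omega\cdot a_J,\qquad u_J=h_J+\ii w_J .
\]
For every $x\in\R^H$ we have $\varphi_\sigma(x)=(2\pi)^{-H}\int e^{-\zeta\cdot x+\sigma^2\zeta\cdot\zeta/2}d\omega$. Also $-\zeta\cdot z+\zeta\cdot\zeta/2=-(|z|^2+|\omega|^2)/2$. Hence
\begin{equation}\label{eq:inversion}
\frac{\E\,\varphi_\sigma(z-\sum_JW_Ja_J)}{\varphi(z)}\ge\int F(\omega)\varphi(\omega)\,d\omega,\qquad F(\omega)=e^{(\sigma^2-1)\zeta\cdot\zeta/2}\prod_JM_J(u_J).
\end{equation}

\emph{Expansion.} Let $l\in\{2,3\}$ satisfy $l<p\le l+1$. For complex $x$ with $\operatorname{Re}x\le1$, we have $|e^x-\sum_{j\le l}x^j/j!|\le C|x|^p$. Apply this to $x=uW_J$ with $|\operatorname{Re}u|\le\rho_J$. Removing the truncation from the $j$-th moment costs at most $M|u|^j\rho_J^{p-j}$. Therefore
\[
M_J(u)=1+u^2/2+\kappa_Ju^3/6+O(\rho_J^p+|u|^p).
\]
If $|\omega|\le n^{1/4}$, then $|u_J|\le\rho_J(1+|\omega|)=o(1)$, because $p<4$. Take logarithms and use $\sum_Ju_J^2=\zeta\cdot(I_H+\Gamma)\zeta$. This gives
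\begin{equation}\label{eq:F}
F(\omega)=\exp\Big(\Psi(\omega)+O\Big(\Delta+\sum_J|w_J|^p+n^{-2}\Big)\Big),\qquad \Psi(\omega)=\frac12\zeta\cdot\Gamma\zeta+\frac16\sum_J\kappa_Ju_J^3 .
\end{equation}
On the same ball, $|\zeta\cdot\Gamma\zeta|\le2$ and $\sum_J|w_J|^p\le n^{p/4}\Delta\le1$. Moreover $\operatorname{Re}u_J^3=h_J^3-3h_Jw_J^2$, and Cauchy--Schwarz gives
\[
\sum_J|h_J|\rho_J^2\le\sqrt{2\Delta}\,|z|\le C,\qquad \sum_J|h_J|w_J^2\le|\omega|\sum_J\rho_J^2|w_J|\le\sqrt{2\Delta}\,|\omega|^2\le C .
\]
Thus $|\bar\Psi|\le C$, and $|F(\omega)|\le C$ for $|\omega|\le n^{1/4}$.

\emph{Low frequencies.} Let $\Omega=\{|\omega|\le n^{1/4},\ |w_J|\le\rho_J\text{ for all }J\}$. Since $H=o(\sqrt n)$ and $\rho_J\ge L|a_J|$, its complement has Gaussian measure at most $n^{-4}$. On $\Omega$, the error term in \eqref{eq:F} is $O(\Delta+n^{-2})$. Also $|\Psi|\le C$ on $\Omega$, because
\[
\sum_J|u_J|^3\le\Big(\sum_J|u_J|^2\Big)^{1/2}\Big(\sum_J|u_J|^4\Big)^{1/2}\le Cn^{1/4}\Delta^{1/2}.
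\]
For $\omega\sim\normal(0,I_H)$, the mean of $\Psi$ is $\bar\Psi$, and $\nabla\Psi=\ii\big(\Gamma\zeta+\frac12\sum_J\kappa_Ju_J^2a_J\big)$. The Gaussian Poincar\'e inequality gives
\[
\E|\Psi-\bar\Psi|^2\le C\,\E\Big[|\Gamma\zeta|^2+\sum_J|u_J|^4\Big]\le C\big(|\Gamma z|^2+\|\Gamma\|_F^2+\Delta\big)=o(1).
\]
In particular $|\E[(\Psi-\bar\Psi)\one_\Omega]|=|\E[(\Psi-\bar\Psi)\one_{\Omega^c}]|\le n^{-2}$. Using $e^x=1+x+O(|x|^2)$ for bounded $x$, we conclude that
\begin{equation}\label{eq:low}
\int_{|\omega|\le n^{1/4}}F\varphi=e^{\bar\Psi}\Big(1+O\big(|\Gamma z|^2+\|\Gamma\|_F^2+\Delta+n^{-2}\big)\Big).
\end{equation}

\emph{High frequencies.} We have
\begin{multline*}
M_J(h_J)^2-|M_J(u_J)|^2\\
=\E\big[\big(1-\cos(w_J(W_J-W_J'))\big)e^{h_J(W_J+W_J')}\one\{|W_J|,|W_J'|\le1/\rho_J\}\big].
\end{multline*}
The exponential factor is at least $e^{-2}$. Also $0<M_J(h_J)\le e$ and $K\le1/\rho_J$. So $|M_J(u_J)|\le M_J(h_J)e^{-\psi_J(w_J)}$, and
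\[
|F(\omega)|\varphi(\omega)\le F(0)\exp\Big(-\frac{\sigma^2|\omega|^2}2-\sum_J\psi_J(w_J)\Big).
\]
By \eqref{eq:HF}, the region $|\omega|>n^{1/4}$ contributes $O(n^{-2})$ to \eqref{eq:inversion}. Together with \eqref{eq:low} and $|\bar\Psi|\le C$, this proves the lemma.
\end{proof}

\subsection{Checking the hypotheses under $Q$}
We return to the random vectors $z^{(i)}$ and $a_J$, and take $\rho_J=L(|a_J|+N^{-1/2})$. The matrix $\Gamma$ has zero diagonal and off-diagonal entries $\langle X_s,X_t\rangle$.

\begin{lem}\label{lem:good}
There is an event $\mathcal G$ with $Q(\mathcal G^c)\le e^{-cL^2}$ on which the hypotheses of Lemma \ref{lem:LLT} hold for every $i$, and
\[
\sum_i|\Gamma z^{(i)}|^2+n\|\Gamma\|_F^2+n\Delta\le n^{-c}.
\]
\end{lem}

\begin{proof}
Outside probability $e^{-cL^2}$, for all $0\le s,t\le H$,
\begin{equation}\label{eq:typ}
\|z_t\|_\infty\le L,\qquad |\Pi z_t|\le L,\qquad \big|\langle\Pi^\perp z_s,\Pi^\perp z_t\rangle-n\one\{s=t\}\big|\le L\sqrt n .
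\end{equation}
On this event $|z^{(i)}|^2\le HL^2\le\sqrt n$, $\ \sum_t|\Pi\bar y_t|^2\le3B$, and $n/2\le|\bar y_t|^2\le2n$.

\emph{The matrix $\Gamma$.} Splitting $\langle\bar y_s,\bar y_t\rangle$ along $V^\perp$ and $V$ gives
\[
n\|\Gamma\|_F^2\le Cn\big(H^2L^{2d}n^{-d}+(B/n)^{2d}\big)\le n^{-c}.
\]
Here we used $a<1/2$, $d\ge2$ and $2d(1-2/p)>2d/k>1$. By \eqref{eq:typ} and Gershgorin's theorem, the matrix with columns $z_1,\dots,z_H$ has squared operator norm at most $2n$. So $\sum_i|\Gamma z^{(i)}|^2\le2n\|\Gamma\|_F^2$.

\emph{The sum $\Delta$.} Let $e_j=\sum_t\bar b_t(j)^2$, so that $\sum_je_j\le B$. For $J=(j_1,\dots,j_d)$,
\[
|a_J|^2\le\frac{L^C}N\sum_{t<H}\prod_{l=1}^d\big(1+\bar b_t(j_l)^2\big)\le\frac{L^C}N\Big(H+\prod_{l=1}^d(1+e_{j_l})\Big).
\]
Since $\sum_j(1+e_j)^{p/2}\le C(n+B^{p/2})\le Cn$, we get
\[
n\Delta\le L^C\,nN^{1-p/2}H^{p/2}\le L^Cn^{-\frac p2(d-2k/p-a)}\le n^{-c}.
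\]

\emph{The numbers $h_{iJ}$.} The sum $h_{iJ}=\sum_tX_t(J)z_t(i)$ is a martingale with conditionally Gaussian increments and predictable variation $|a_J|^2\le H$. So for each $u>0$,
\[
Q\big(|h_{iJ}|>Lu/2,\ |a_J|\le u\big)\le2e^{-L^2/8}.
\]
Take a union bound over $i$, $J$ and the values $u=2^lN^{-1/2}\le2\sqrt H$, $l\ge0$. Outside probability $e^{-cL^2}$, this gives $|h_{iJ}|\le\rho_J$ for all $i,J$.

\emph{The integral \eqref{eq:HF}.} Let $q_j=(\bar y_{t-1}(j))_{t=1}^H$ and $\tilde a_J=N^{-1/2}q_{j_1}\circ\dots\circ q_{j_d}$, where $\circ$ is the entrywise product. On \eqref{eq:typ}, $\tilde a_J$ is obtained from $a_J$ by a diagonal matrix that does not depend on $J$ and has entries in $[2^{-d},2^d]$. After a change of variables, the integral in \eqref{eq:HF} is therefore at most
\[
A_i=2^{dH}\int_{|\omega|>2^{-d}n^{1/4}}\exp\Big(-\frac{4^{-d}\sigma^2|\omega|^2}2-\sum_J\psi_{iJ}(\omega\cdot\tilde a_J)\Big)d\omega .
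\]
We claim that for each fixed $i$ and $\omega$,
\begin{equation}\label{eq:claim}
Q\Big(\sum_J\psi_{iJ}(\omega\cdot\tilde a_J)<c\min(|\omega|^2,N)\Big)\le e^{-cn}.
\end{equation}
Given the claim, Fubini's theorem yields
\[
\E_QA_i\le C^He^{-c\sqrt n}+(C/\sigma)^He^{-cn}\le e^{-c'\sqrt n},
\]
because $H=o(\sqrt n)$ and $H\log(1/\sigma)=H^2L^2=o(n)$. Markov's inequality and a union bound over $i$ then finish the proof.

It remains to prove \eqref{eq:claim}. Let $Q_0$ be the law under which the $\bar y_t$ are i.i.d.\ $\normal(0,I_n)$. The drift $\bar b_t$ is a function of $\bar y_0,\dots,\bar y_{t-1}$, so
\[
\frac{dQ}{dQ_0}=\exp\sum_t\Big(\langle\bar b_t,\bar y_t\rangle-\frac{|\bar b_t|^2}2\Big),\qquad \E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2\le e^B .
\]
Since $B=o(n)$, by Cauchy--Schwarz it suffices to prove \eqref{eq:claim} under $Q_0$. There the $q_j$ are i.i.d.\ $\normal(0,I_H)$.

Choose disjoint blocks $U_1,\dots,U_d\subset[n]$ of size $\lfloor n/d\rfloor$. Call a tuple $(j_1,\dots,j_l)\in U_1\times\dots\times U_l$ \emph{good} if
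\[
|\omega\circ q_{j_1}\circ\dots\circ q_{j_l}|^2\ge2^{-l}|\omega|^2 .
\]
The empty tuple is good. For fixed $u$, the Paley--Zygmund inequality gives $|u\circ q_j|^2\ge|u|^2/2$ with probability at least $1/12$.

Condition on the first $l$ blocks. For each $j\in U_{l+1}$, consider the fraction of good $l$-tuples that stay good when $j$ is appended. These fractions are independent, lie in $[0,1]$, and have mean at least $1/12$. Apply Hoeffding's inequality for $l=0,\dots,d-2$. Outside probability $e^{-cn}$, there are at least $cn^{d-1}$ good $(d-1)$-tuples.

Now condition on the first $d-1$ blocks, and let $J$ extend a good tuple by some $j\in U_d$. Then $\omega\cdot\tilde a_J$ is a centered Gaussian variable, determined by $q_j$, with variance at least $2^{-d}|\omega|^2/N$. By \eqref{eq:psi} and Paley--Zygmund, $\psi_{iJ}(\omega\cdot\tilde a_J)\ge c\min(|\omega|^2/N,1)$ with probability at least $c$. Hoeffding's inequality over $j\in U_d$ shows that, outside probability $e^{-cn}$, this happens for at least $cN$ indices $J$. This proves \eqref{eq:claim}.
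\end{proof}

\subsection{Proof of the theorem}
By \eqref{eq:Lambda} and Lemmas \ref{lem:LLT} and \ref{lem:good}, on $\mathcal G$ we have $\log\Lambda\ge\Xi-n^{-c}$, where
\[
\Xi=\sum_{1\le s<t\le H}\Gamma_{st}\langle z_s,z_t\rangle+\frac16\sum_{i,J}\kappa_{iJ}\big(h_{iJ}^3-3h_{iJ}|a_J|^2\big).
\]
Both sums have mean zero under $Q$. For the first, $\Gamma_{st}$ is determined by $z_0,\dots,z_{t-1}$. For the second, differentiate the martingale identity $\E_Q\exp(uh_{iJ}-u^2|a_J|^2/2)=1$ three times at $u=0$.

Since $|X_t(J)|\le1$ and $|\Gamma_{st}|\le1$, we also have $\E_Q\Xi^2\le n^C$. Hence $|\E_Q[\Xi\one_{\mathcal G}]|\le n^Ce^{-cL^2}$, and so $\E_Q[\one_{\mathcal G}\log\Lambda]\ge-n^{-c}$. Now use $\E_Q\Lambda=1$ and the inequality $(1-x)_+^2\le2(x-1-\log x)$. They give
\[
\E_Q\big[\one_{\mathcal G}(1-\Lambda)_+^2\big]\le2\big(Q(\mathcal G^c)+n^{-c}\big).
\]
As $\TV(P,Q)=\E_Q(1-\Lambda)_+$, this proves \eqref{eq:PQ}.

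Finally, we remove the smoothing. By \eqref{eq:PQ}, we can couple $(W,y_0,\xi)$ with $(g_t)$ so that $z_t=g_t$ for all $t\le H$, outside probability $n^{-c}$. On this event $y_0^*=y_0$, and $\bar y_t=y_t^*$ for $t<\min(\theta,H)$. Therefore
\[
y_t^*=(S+W)[(x_{t-1}^*)^{\otimes d}]+\sigma\xi_t\qquad(1\le t\le\min(\theta,H)).
\]
Outside a further event of probability $n^{-c}$, we have $\|S+W\|_F\le2n^k$, $|\xi_t|\le n$ and $|y_t^*|\ge1$ for $t\le H$. Since $|x_t-x_t^*|\le2|y_t-y_t^*|/|y_t^*|$, we get
\[
|y_t-y_t^*|\le4dn^k|y_{t-1}-y_{t-1}^*|+\sigma n .
\]
Thus $|y_t-y_t^*|\le\sigma n^{CH}\le e^{-H}$ for $t\le\min(\theta,H)$. \qed

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Put $\eps=\gamma^{1/(k-2)}$ and $R_t=\eps|Y_t|$. Multiplying $Z_{t+1}$ by the sign of $Y_t^d$ preserves the law of the noise. So we may write
\begin{equation}\label{eq:R}
R_{-1}=0,\qquad R_{t+1}=|R_t^d+\eps Z_{t+1}|,\qquad \nu=\min\{t:R_t\ge2\}.
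\end{equation}
Here $cL^{-1/2}\le\eps\le n^{o(1)}$. By passing to subsequences, we may assume that $\eps$ has a limit in $[0,\infty]$.

\paragraph{Start of the growth phase.}
Fix constants $b\ge8$ and $b'>b$. If $\eps\to\infty$, let $s=0$. Otherwise let $s=1+\min\{t:R_t\ge b\}$, which is almost surely finite. In both cases $Z_s,Z_{s+1},\dots$ are i.i.d.\ and independent of $R_{s-1}$. Put $u_-=b(1+\sqrt\eps)$, $u_+=b'(2+\eps)$ and
\[
\mathcal E=\Big\{R_s\ge u_-,\ \ \max_{t\le s}R_t\le u_+,\ \ |Z_{s+j}|\le bj\text{ for all }j\ge1\Big\}.
\]
We claim that $\liminf\P(\mathcal E)$ can be made arbitrarily close to $1$ by choosing $b$ and then $b'$ large.

If $\eps\to\infty$, this follows from $R_0=\eps|Z_0|$. If $\eps$ is bounded, then $R_s\ge b^2-\eps|Z_s|$, and it remains to see that $R_{s-1}$ is tight. For $x,y\ge0$ we have $\P(Z>x+y)\le e^{-y^2/2}\P(Z>x)$. So for $0\le\mu\le b^d$,
\[
\P(|\mu+\eps Z|>b^d+b+\eps y)\le2e^{-y^2/2}\,\P(|\mu+\eps Z|\ge b).
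\]
Summing over the possible values of $s$ gives $\P(R_{s-1}>b^d+b+\eps y)\le2e^{-y^2/2}$. This proves the claim.

\paragraph{Growth.}
Assume $|Z_{s+j}|\le bj$ for all $j\ge1$. For $u\ge u_-$, define $\Phi_0=u$ and
\[
\Phi_j=\Phi_{j-1}^d+\eps Z_{s+j}=\Phi_{j-1}^d(1+e_j).
\]
By induction, $\Phi_j\ge4^ju$ and $|e_j|\le\eps bj/(16^{j-1}u^2)\le2^{-j}$. We have
\begin{equation}\label{eq:series}
\log\Phi_j=d^j\Big(\log u+\sum_{l\le j}d^{-l}\log(1+e_l)\Big),
\end{equation}
and
\begin{equation}\label{eq:Phi}
d^j\log\frac u2\le\log\Phi_j\le d^j\log(2u),\qquad \frac{\partial\log\Phi_j}{\partial\log u}=\prod_{l\le j}\frac d{1+e_l}\ge\frac{d^j}e .
\end{equation}
On $\mathcal E$ we have $R_{s+j}=\Phi_j(R_s)$.

\paragraph{Proof of (i).}
Since $u_+\ll\eps\sqrt n$, on $\mathcal E$ only times $t=s+j$ with $j\ge1$ matter. Consider the set of $u\in[u_-,u_+]$ with $\Phi_j(u)\in[\eps A/K,K\eps A]$. By \eqref{eq:Phi}, it is an interval of length at most $Cu_+d^{-j}\log K$. It is empty unless $d^j\ge cL/\log(2u_+)$. Given $R_{s-1}$ and $(Z_{s+j})_{j\ge1}$, the density of $R_s$ is at most $1/\eps$. Summing over $j$, the probability in (i) is at most
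\[
\P(\mathcal E^c)+C\log K\cdot\frac{u_+\log(2u_+)}{\eps L}=\P(\mathcal E^c)+o(1),
\]
uniformly in $A\ge\sqrt n$.

\paragraph{Proof of (ii).}
We have $\log(\eps\sqrt n)\asymp L$, and $\log u\asymp\log(2+\gamma)$ for $u\in[u_-,u_+]$. So \eqref{eq:Phi} gives $\tau_n=s+\log_d(L/\log(2+\gamma))+O(1)$ on $\mathcal E$. Suppose first that $\eps$ is bounded below. Then each step exceeds $b$ with probability at least $\P(\eps Z\ge b)$, so both $s$ and $\nu$ are $O_\P(1)$. Suppose now that $\eps\to0$. From any state at least $2$, a bounded number of steps with $\eps Z\ge-1$ reaches $b$. So $s-\nu=O_\P(1)$ in this case too.

\paragraph{Proof of (iii).}
On $\mathcal E$, the bracket in \eqref{eq:series} converges to a positive limit, and its remainder is $o(d^{-j})$. This gives (iii) on $\mathcal E$, whose probability is arbitrarily close to $1$. \qed

\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}

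We use \eqref{eq:R} with time shifted so that $R_0=0$. This changes $\nu$ and $m$ by $1$, which does not affect the claims. Let $q(t)=\P(\nu>t)$. The law of $|\mu+\eps Z|$ is stochastically increasing in $\mu\ge0$. So the chain is monotone, and
\begin{equation}\label{eq:submult}
q(s+t)\le q(s)q(t).
\end{equation}
For a path $(u_t)$, we call $u_t-u_{t-1}^d$ its $t$-th \emph{control}.

\paragraph{Bounds on $\mathcal I_k$.}
The path $(0,u,1)$ costs less than $1/2$ when $u$ is slightly below $1$. For the lower bound, the function $u-u^d$ attains its maximum $C_k^{1/(k-2)}$ on $[0,1]$ at some $u_*\in(0,1)$. Fix $u'\in(u_*,1)$. The step at which a path first exceeds $u_*$ has control at least $u_*-u_*^d$. If this step also exceeds $u'$, its control is at least $u'-u_*^d$. Otherwise a later step has control at least $u'-(u')^d>0$. In both cases the cost exceeds $\frac12C_k^{2/(k-2)}$ by a fixed amount.

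\paragraph{Upper bound on $m$.}
Fix a small $\alpha>0$. Take an admissible path of length $l$ with controls $e_t$ and cost at most $\mathcal I_k+\alpha$. Suppose that $\eps Z_t\ge e_t$ for $t<l$ and $\eps Z_l\ge e_l+\alpha$. Then $R_l\ge1+\alpha$. If the next $l'=l'(\alpha)$ noise variables are nonnegative, then $\nu\le l+l'$. These events together have probability at least $\exp(-(\mathcal I_k+C\alpha+o(1))/\eps^2)$. By \eqref{eq:submult}, and since $\alpha$ is arbitrary, $\limsup\eps^2\log m\le\mathcal I_k$.

\paragraph{Lower bound on $m$.}
Let $\nu'\le\nu$ be the first time that $R_t\ge1-\alpha$. Put $c_\alpha=\alpha(1-\alpha)$ and $l=\lceil c_\alpha^{-2}\rceil$. The controls $e_s=R_s-R_{s-1}^d$ satisfy $|e_s|\le\eps|Z_s|$. On $\{\nu'=t\}$, let $\mathbf e$ be the vector of the last $\min(l,t)$ controls up to time $t$. We claim that $|\mathbf e|\ge\sqrt{2\mathcal I_k}-2\alpha$.

Suppose that $R_s\le\alpha$ for some $s$ with $\max(t-l,0)\le s<t$. This always holds if $t\le l$. Then $(0,R_{s+1},\dots,R_{t-1},1)$ is admissible, and its controls have norm at most $|\mathbf e|+2\alpha$. This gives the claim.

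Otherwise $R_s\in[\alpha,1-\alpha]$ for $t-l\le s<t$, and so $R_{s+1}\le R_s-c_\alpha+|e_{s+1}|$. As $R_t\ge R_{t-l}$, summing gives $\|\mathbf e\|_1\ge lc_\alpha$. Hence $|\mathbf e|\ge1\ge\sqrt{2\mathcal I_k}$, and the claim holds again.

The tail bound for a chi-square variable with $l$ degrees of freedom now gives, uniformly in $t$,
\[
\P(\nu\le t)\le t\exp\Big(-\frac{(\sqrt{2\mathcal I_k}-2\alpha)^2-o(1)}{2\eps^2}\Big).
\]
Therefore $\liminf\eps^2\log m\ge\mathcal I_k$.

\paragraph{Loss of memory.}
We first show that the chain does not linger in $[1/2,2]$. Start it from any state and put $D_t=|R_t-1|$. The density of $R_1$ is at most $2/(\eps\sqrt{2\pi})$, so $D_1\ge\eps/2$ with probability at least $1/5$. While $R_t\ge1/2$, we have $D_{t+1}\ge\frac32D_t-\eps|Z_{t+1}|$. With a fixed positive probability, $|Z_{t+1}|\le\frac18(5/4)^{t-1}$ for all $t\ge1$. On these two events, $D_t\ge\frac\eps2(5/4)^{t-1}$ until the chain leaves $[1/2,2]$. So it leaves within $C\log(1/\eps)$ steps with probability at least $c$. By repetition, it leaves within $l_\eps:=\lceil1/\eps\rceil$ steps with probability $1-o(1)$, uniformly in the starting state.

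We deduce that
\begin{equation}\label{eq:forget}
\sup_s\P\big(\nu>s,\ R_s>3\eps^{7/8}\big)\to0 .
\end{equation}
Indeed, with probability $1-o(1)$ we have $\eps|Z_t|\le\eps^{7/8}$ during the last $\min(s,2l_\eps)$ steps up to time $s$. During those steps, $R_t\le1/2$ implies $R_{t+1}\le R_t/2+\eps^{7/8}\le1/2$. If $s\le2l_\eps$, this gives $R_s\le2\eps^{7/8}$. If $s>2l_\eps$, then with probability $1-o(1)$ the chain is outside $[1/2,2]$ at some time in $[s-2l_\eps,s-l_\eps]$. On $\{\nu>s\}$ it is then below $1/2$, so $R_s\le2^{-l_\eps}+2\eps^{7/8}$. This proves \eqref{eq:forget}.

From a state $u\le3\eps^{7/8}$, the law of the next state is within $u^d/\eps=o(1)$ in total variation of its law from $0$. With \eqref{eq:submult} and \eqref{eq:forget}, this gives
\[
\sup_{s,t}|q(s+t)-q(s)q(t)|\to0 .
\]
Markov's inequality gives $q(\lceil2m\rceil)\le1/2$. So by \eqref{eq:submult}, the variables $\nu/m$ have uniformly exponential tails. Every subsequential limit therefore has mean $1$ and a multiplicative survival function. Hence it is $\mathrm{Exp}(1)$. \qed

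\end{document}
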